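# Extracting Latent Governing Equations with Overcomplete Libraries: Sharp Thresholds and Stability Exponents

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods that learn an encoder together with a polynomial vector field must guess the degree of the library, and guessing high looks safe. We determine what it costs in identifiability. Consider a generic deterministic latent system of dimension $d\ge2$ and degree $\delta\ge2$, driven by a known on/off input and observed through an arbitrary injective map. In the correct latent dimension, perfect prediction without collapse forces affine recovery exactly when the library degree is below $2\delta$ (below $2\delta+1$ in the plane). With a library of degree $\delta$, the dimension may be overestimated arbitrarily, but one extra degree together with one extra dimension destroys the guarantee. Conditioning deteriorates before identifiability fails. A rollout error $\eta$ gives a recovery error of order $\eta$ with a matched library and of order $\sqrt\eta$ with one extra degree, and both exponents are sharp. For quadratic systems in three or more dimensions, this settles every library degree.

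## 1 Introduction

To recover a dynamical law from indirect measurements, one must find both the coordinates and the equations. DYSCO (Muratore and Mathis, 2026) does this with a multi-view contrastive objective, a library of monomials and a learned input coupling. Its identifiability theorem reduces the ambiguity in the coordinates to an affine gauge, within which one can search for sparse equations.

That theorem obtains the gauge from full-rank Gaussian process noise and makes no use of the library. However, the views that motivate the method are repeated trials, and trials with independent process noise do not share a latent trajectory. Trials are exact views when the state is determined by the initial condition and the input. In that regime the gauge has to come from the form of the model, and enlarging the library can enlarge the gauge.

Muratore and Mathis list the choice of library and dimension as their first limitation. In one Lorenz run, replacing a quadratic library by a cubic one lowered their field accuracy from 97.2% to 85.9%, which they associate with harder optimization. We ask whether there is also a structural cost: *how overcomplete can the library be before it stops fixing the affine gauge, and what is lost before that point?* Our contributions are the following.

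*(i) A sharp threshold.* For generic forced systems, we determine all pairs of library degree and latent dimension that force affine recovery.

*(ii) The gauge beyond the threshold.* In the correct dimension, the true state is always a polynomial function of the learned state, with an explicit degree bound.

*(iii) The price of one extra degree.* The optimal stability exponent falls from $1$ to exactly $1/2$.

*(iv) Benchmark systems.* We exhibit non-affine gauges for the Lorenz and Duffing systems with cubic libraries, and find the threshold for FitzHugh–Nagumo.

**Related Work** Affine identifiability of nonlinear latent dynamics is usually derived from the transition noise (González Laiz et al., 2025; Mikulasch and Zenke, 2026; Y. Wang et al., 2026). Polynomial libraries (Brunton et al., 2016) have also been combined with learned coordinates by Champion et al. (2019) and Schmidt et al. (2026). The closest result on what the library itself identifies is due to Trenta et al. (2026). They assume that the change of variables is already componentwise and polynomial, and use sparsity to restrict it further. W. Wang et al. (2026) treat a scalar latent coordinate by matching coefficients. We allow an arbitrary change of variables in any dimension $d\ge2$ and assume no sparsity.

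In control theory, Vajda and Rabitz (1989) and Peeters and Hanzon (2003) give conditions under which isomorphisms between homogeneous systems are linear. There the output map belongs to the parametrized model, whereas ours is unknown. None of these works gives a threshold in the library degree or the associated stability exponents.

We borrow two techniques. Generating constant directions from the leading part of a field goes back to Jurdjevic and Kupka (1985). Controlling invariant varieties through their singular points is a standard method for algebraic foliations (Coutinho and Pereira, 2006). Lemma 4 is also related to the theorem that automorphisms of the Lie algebra of polynomial vector fields come from polynomial maps (Kraft and Regeta, 2017).

## 2 Polynomial Libraries Fix the Affine Gauge up to a Sharp Threshold

**Problem definition** The latent state follows
$$\dot x=f(x)+c\,u,\qquad x\in\mathbb R^d,\quad u\in\{0,1\},\tag{1}$$
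where $d\ge2$, $c\ne0$, and $f$ is polynomial of degree $\delta\ge2$. We write $\Phi_u^t$ for the flow under the constant input $u$. The data cover a connected open set $\mathcal U$, which may be arbitrarily small. We work in the infinite-view limit, where averaging removes the observation noise and leaves $g(x)$ for an unknown injective map $g$.

**Model definition** A model of dimension $n$ and library degree $m$ consists of an encoder $h$ and dynamics
$$\dot z=\hat f(z)+\hat c\,u,\qquad z\in\mathbb R^n,\quad \deg\hat f\le m,$$
with flows $\hat\Phi_u^t$. We put $r=h\circ g$ and assume no regularity of $r$ unless stated. For a fixed horizon $T>0$, the *rollout error* is
$$\eta=\sup\big\|r(\Phi_u^t(x))-\hat\Phi_u^t(r(x))\big\|.\tag{2}$$
The supremum runs over both inputs and all trajectory segments in $\mathcal U$ with $|t|\le T$. It is infinite if a model rollout blows up. The model is *exact* if $\eta=0$.

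For $n=d$ and continuous injective $r$, exactness is what the contrastive objective selects. Take the InfoNCE loss with squared-distance score, no potential, and sampling densities of full support. Rescaling $z$ by $\lambda$ preserves the library and multiplies all scores by $\lambda^2$. For an exact model, the loss tends to its infimum $0$ as $\lambda\to\infty$, by dominated convergence. For an inexact model, some prediction misses its target. Since $r(\mathcal U)$ is open, a negative is then closer than the positive with positive probability, and the loss diverges.

**Assumptions** Let $H$ be the homogeneous part of $f$ of degree $\delta$. An *eigenvector* of $H$ is a nonzero $v\in\mathbb C^d$ with $H(v)\in\mathbb Cv$. We identify vectors with constant fields and write $\operatorname{ad}_XY=[X,Y]=DY\,X-DX\,Y$.

- **(A1)** $DH(v)$ is invertible at every eigenvector $v$.
- **(A2)** The fields $\operatorname{ad}_H^jc$, $j\ge0$, span $\mathbb C^d$ at every nonzero point.
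- **(A3)** If homogeneous fields $Q,K$ of degrees $2,3$ commute with $c$ and satisfy $[Q,[Q,H]]+[K,H]=0$, then $Q=0$.

These conditions are generic (Proposition 3). We call a model *affine* if, for some injective $L$ and some $b$,
$$r(x)=Lx+b,\qquad \hat f(Lx+b)=Lf(x),\qquad \hat c=Lc.$$

**Theorem 1 (Sharp overcompleteness threshold).** *Assume (A1) and (A2). Put $m^\star=2\delta$ if $d\ge3$ and $m^\star=2\delta+1$ if $d=2$. Exact models with nonconstant $r$ exist if and only if $n\ge d$ and $m\ge\delta$. In that range, all of them are affine if and only if*
$$m=\delta,\qquad\text{or}\qquad n=d\ \text{ and }\ m<m^\star.$$
*If $n=d$, then for every $m$ each such model admits a polynomial map $\varphi$ with constant Jacobian determinant and $\varphi\circ r=\mathrm{id}$. Either $\varphi$ is affine or $\deg\varphi\le(m-2)/(\delta-1)$.*

For approximate fits, call a model *$R$-bounded* if $r$ is $R$-bi-Lipschitz and $\sup\|r\|$, $\|\hat c\|$ and the coefficients of $\hat f$ are bounded by $R$.

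**Theorem 2 (Stability exponents).** *Assume (A1)–(A3). Let $\mathcal U$ be bounded, $n=d$ and $\delta\le m<m^\star$. For each $R$ and each compact $\mathcal K\subset\mathcal U$ with nonempty interior, there are $C,\gamma>0$ such that every $R$-bounded model admits $L,b$ with*
$$\sup_{x\in\mathcal K}\Big(\|r(x)-Lx-b\|+\|\hat f(Lx+b)-Lf(x)\|\Big)+\|\hat c-Lc\|\le C\eta^\gamma.\tag{3}$$
*One can take $\gamma=1$ for $m=\delta$ and $\gamma=1/2$ for $m=\delta+1$. For large $R$, no exponent greater than $1/(m-\delta+1)$ is possible, so both values are optimal.*

**Proposition 3 (Genericity).** *For every $c\ne0$, conditions (A1)–(A3) hold for all $H$ outside a proper algebraic subset. In particular, they hold for Lebesgue-almost every $f$.*

*Proofs.* See Appendices A, B and C, respectively.

## 3 Results

**Quadratic systems** For generic quadratic dynamics with $d\ge3$, the two theorems give the following picture.

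| Library | Correct dimension | Overestimated dimension |
|---|---|---|
| Quadratic | affine, worst-case error $\asymp\eta$ | affine |
| Cubic | affine, worst-case error $\asymp\sqrt\eta$ | non-affine exact models |
| Quartic or higher | non-affine exact models | non-affine exact models |

**Dynamical systems** The following DYSCO benchmarks have sparse leading parts that violate (A1), so we treat their noise-free versions directly.

*Lorenz.* Suppose the input direction has $c_1\neq0$ and $(c_2,c_3)\ne0$. Here $H=(0,-xz,xy)$, and the vectors
$$c,\qquad H(c)=c_1(0,-c_3,c_2),\qquad H(c+H(c))-H(c)=-c_1^2(0,c_2,c_3)$$
span $\mathbb R^3$. This is all that Steps 1, 2 and 4 of Appendix A need, so a quadratic library forces $r$ to be affine for every $n$. If instead $c_1=0$, or there is no input, replace $z$ by $w=z+sx^2$. The drift becomes
$$\dot x=\sigma(y-x),\quad \dot y=\rho x-y-xw+sx^3,\quad \dot w=xy-\beta(w-sx^2)+2s\sigma x(y-x).$$
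The cubic library therefore contains a one-parameter family of exact non-affine models.

*Duffing.* For $\dot x=v$, $\dot v=-\mu v+x-x^3+u$, the coordinate $w=v+sx^2$ gives
$$\dot x=w-sx^2,\qquad \dot w=(2sx-\mu)(w-sx^2)+x-x^3+u.$$
Even the matched library leaves a non-affine gauge, so Theorem 1 needs some genericity assumption.

*FitzHugh–Nagumo.* For $\dot v=v-v^3/3-w+u$, $\tau\dot w=v+a-bw$, and $m\ge3$, all injective exact planar models are affine if and only if $m\le5$. See Appendix D.

**Sampled data** Suppose an $R$-bounded model has small error $\eta_0$ at all lags within the horizon that are multiples of a small step $\Delta$. Between samples, both terms of (2) move by $O(\Delta)$. Hence Theorem 2 applies with $\eta\le\eta_0+C\Delta$.

## 4 Discussion

When the state is observed, a larger library adds regression coefficients. When the state is learned, the extra monomials can also absorb a distortion of the coordinates. A quadratic distortion of size $s$ creates terms of degree at most $\delta+j$ and size $s^j$. Each extra degree absorbs one more of these terms, and at the threshold all of them can be absorbed. Our results show that no other distortion breaks identifiability earlier, and that none gives a worse exponent at degrees $\delta$ and $\delta+1$. Beyond the threshold, a search for sparse equations should range over polynomial changes of variables, since the affine orbit may miss the true system.

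**Limitations** For $\delta+2\le m<m^\star$, we prove Hölder stability and an upper bound on its exponent, but do not determine the optimal exponent. The constant in (3) is not explicit. We need both input values on an open set of states, and we do not analyze optimization or finite samples. For $n>d$, exactness is stronger than contrastive optimality, because InfoNCE can ignore prediction errors normal to the encoded states. Finally, the DYSCO simulations contain process noise. The Lorenz family above is thus a possible contributor to their cubic-library result, and we do not claim that it explains it.

---

# Supplementary Material

## A Proof of the Threshold Theorem

For a local diffeomorphism $\varphi$, the pullback $\varphi^*X=(D\varphi)^{-1}X\circ\varphi$ preserves brackets. A subspace $V$ is *$H$-invariant* if $H(V)\subseteq V$. For a constant field $v$ we have $\operatorname{ad}_v=\partial_v$ and
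$$\partial_v^\delta f=\delta!\,H(v),\qquad \partial_v^{\delta-1}f(x)=(\delta-1)!\,DH(v)x+\text{const}.\tag{4}$$
Since $DH(v)v=\delta H(v)$, condition (A1) implies that $H$ vanishes only at the origin of $\mathbb C^d$.

**Lemma 4.** *Let $f$ be a complex polynomial field of degree $\delta\ge2$. Suppose that its leading part $H$ vanishes only at the origin and that $\operatorname{rank}DH(v)\ge2$ at every eigenvector. Let $\varphi$ be a germ of a biholomorphism such that $\varphi^*f$ and the pullbacks of all constant fields are polynomial. Then $\varphi$ and $(D\varphi)^{-1}$ are polynomial, and*
$$(\delta-1)\deg\varphi\le\deg\varphi^*f-1.$$

*Proof.* Write $\hat X=\varphi^*X$. The matrix $M=(D\varphi)^{-1}$ is polynomial, because its columns are pullbacks of constant fields. By (4), each linear field $X_w(x)=DH(w)x$ has a polynomial pullback $M\,DH(w)\varphi$. The matrices $DH(w)$ have no common kernel vector, since $DH(v)v\ne0$ for $v\neq0$. Hence $\varphi$ is rational.

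Suppose $\varphi$ has a pole of order $o\ge1$ along an irreducible hypersurface $\{P=0\}$. Near a general point of it, write $\varphi=P^{-o}\nu$ with $\nu$ regular and nonzero. The identity $D\varphi\,\hat X=X\circ\varphi$ reads
$$-oP^{-o-1}(DP\,\hat X)\,\nu+P^{-o}D\nu\,\hat X=X(P^{-o}\nu).\tag{5}$$
For $X=f$, the right side has a pole of order exactly $o\delta$. Thus $\delta=2$, $o=1$, and $\nu$ is an eigenvector along the hypersurface. There are finitely many eigenlines, because the projective variety $\{[v:\lambda]:H(v)=\lambda v\}$ misses the hyperplane $\lambda=0$. So $\nu$ stays in one eigenline $\mathbb Cv$ along the hypersurface.

For $X=X_w$, the right side of (5) has at most a simple pole. Hence $DP\,\hat X=\kappa P$ for a polynomial $\kappa$, and $\hat X$ is tangent to the hypersurface. There, (5) gives
$$DH(w)\nu=D\nu\,\hat X-\kappa\nu\in\mathbb Cv.$$
As $H$ is quadratic, $DH(v)w=DH(w)v\in\mathbb Cv$ for every $w$. This contradicts the rank assumption.

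Therefore $\varphi$ is polynomial, say of degree $k$. Comparing degrees in $f\circ\varphi=D\varphi\,\hat f$ gives $\delta k\le k-1+\deg\hat f$. ∎

*Proof of Theorem 1.* The argument has six steps.

**Step 1: Brackets generate all constant fields.** Let $V\ni c$ be an $H$-invariant subspace. Both $H$ and $c$ are tangent to $V$, and so are their brackets. Applying (A2) at the point $c$ shows that $V=\mathbb R^d$. By (4), the constant fields in the Lie algebra generated by $f,c$ form such a subspace. This algebra therefore contains every constant field. The same holds for the algebra generated by $H,c$.

**Step 2: Exact encoders are analytic.** We use the following theorem of Krener (1974). If the brackets of a family of smooth fields span everywhere, then for each $x_0$ some composition of $d$ of their flows, applied to $x_0$, has rank $d$ as a function of the $d$ times, at a point where these times are as small as desired.

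Apply this to $f$ and $f+c$, and append the reversed path with its times frozen. The inverse function theorem gives a ball $B$ around $x_0$, inputs $u_i$ and small analytic times $t_i(x)$ such that
$$x=\Phi_{u_{2d}}^{t_{2d}(x)}\circ\dots\circ\Phi_{u_1}^{t_1(x)}(x_0),\qquad x\in B,$$
with the whole path in $\mathcal U$. For $\theta=(z_0,\hat f,\hat c)$ define
$$r_\theta(x)=\hat\Phi_{u_{2d}}^{t_{2d}(x)}\circ\dots\circ\hat\Phi_{u_1}^{t_1(x)}(z_0).\tag{6}$$
An exact model satisfies $r=r_\theta$ on $B$, with $z_0=r(x_0)$. Thus $r$ is analytic, and differentiating the rollouts gives
$$Dr\,f=\hat f\circ r,\qquad Dr\,c=\hat c.\tag{7}$$
Conversely, (7) implies exactness by uniqueness of solutions.

Say that $X$ is *related* to $\hat X$ if $Dr\,X=\hat X\circ r$. Brackets of related fields are related. By Step 1, every constant field $w$ is related to a polynomial field $\hat w$.

**Step 3: A nonconstant exact encoder is an immersion.** Differentiating $Dr\,w=\hat w\circ r$ along a constant $v$ gives
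$$\partial_w(Dr\,v)=D\hat w(r)\,Dr\,v.$$
So $Dr\,v$ solves a linear ODE along every segment, and $\mathcal N=\ker Dr(x)$ does not depend on $x\in\mathcal U$. Each $v\in\mathcal N$ is related to zero, so (4) gives $DH(v)w\in\mathcal N$ for all $w$. This property passes to the complexification of $\mathcal N$, which is in particular $H$-invariant.

If $\mathcal N\ne0$, its complexification contains an eigenvector. Indeed, either $H$ has a nontrivial zero there, or it induces a holomorphic self-map of a projective space, which has a fixed point. Then (A1) gives $\mathcal N=\mathbb R^d$, and $r$ is constant.

A nonconstant $r$ is therefore an immersion, which requires $n\ge d$. It also requires $m\ge\delta$, since otherwise $\delta!\,H(c)\ne0$ would be related to $\partial_{\hat c}^\delta\hat f=0$. Conversely, padding the true system with zeros gives an exact model whenever $n\ge d$ and $m\ge\delta$.

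**Step 4: A matched library forces affine recovery.** Let $m=\delta$, and let $V$ be the space of vectors $v$ for which $\hat v=Dr\,v$ is constant. It contains $c$. If $v\in V$, then $\delta!\,H(v)$ is related to $\partial_{\hat v}^\delta\hat f$, which is constant. So $V$ is $H$-invariant and equals $\mathbb R^d$. Hence $r$ is affine, and (7) identifies the dynamics.

**Step 5: A nonlinear gauge needs a large library.** Let $n=d$, and let $\varphi$ be a local inverse of $r$. By Lemma 4, $\varphi$ and $M=(D\varphi)^{-1}$ are polynomial, so $\det D\varphi$ is constant. Analytic continuation gives $\varphi\circ r=\mathrm{id}$ on $\mathcal U$.

Suppose $k=\deg\varphi\ge2$, and let $\varphi_k$ be the leading part. We claim that
$$m\ge(\delta-1)k+2.\tag{8}$$
Assume instead that $m-1\le(\delta-1)k$. In the identity
$$M(z)\,(\operatorname{ad}_f^jc)(\varphi(z))=(\operatorname{ad}_{\hat f}^j\hat c)(z),$$
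the right side has degree at most $j(m-1)\le jk(\delta-1)$. Fix $z_0$ with $\varphi_k(z_0)\ne0$, put $z=tz_0$, and divide by $t^{jk(\delta-1)}$. As $t\to\infty$, the right side stays bounded, and the vector multiplying $M$ converges to $(\operatorname{ad}_H^jc)(\varphi_k(z_0))$.

By (A2), $d$ of these limits form a basis. Hence the polynomial matrix $M(tz_0)$ is bounded, so it equals $M(0)$. Such $z_0$ are dense, so $M$ is constant, contradicting $k\ge2$. This proves (8), which gives the stated degree bound and $m\ge2\delta$.

For $d=2$, choose linear coordinates on both sides with $c=\hat c=e_1$. Then $\partial_1\varphi=e_1$, so
$$\varphi=(z_1+p(z_2),\,q(z_2)),\qquad \hat f_2=f_2(\varphi)/q',\qquad \hat f_1=f_1(\varphi)-p'\hat f_2.\tag{9}$$
Here $q'=\det D\varphi$ is constant, so $\deg p=k$. By Step 1, $H_2(e_1)\ne0$. Thus $\deg\hat f_2=\delta k$ and $\deg\hat f_1=\delta k+k-1\ge2\delta+1$.

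**Step 6: The thresholds are attained.** Let $\ell\ne0$ be a linear form with $\ell(c)=0$. The shear $\varphi(z)=z+\ell(z)^2c$ has inverse $r(x)=x-\ell(x)^2c$. It satisfies $\varphi^*c=c$ and
$$\varphi^*f=f(\varphi)-2\ell(z)\,\ell(f(\varphi))\,c.$$
This field has degree at most $2\delta+1$, and its part of that degree is $-2\ell(z)^{2\delta+1}\ell(H(c))\,c$. If $d\ge3$, we can also arrange $\ell(H(c))=0$. This gives a non-affine exact model of degree at most $m^\star$.

If $n>d$, take $r=(x,\ell^2,0)$, $\hat f=(f,\,2\ell\cdot\ell(f),\,0)$ and $\hat c=(c,0,0)$. This model is exact, non-affine and of degree at most $\delta+1$. ∎

**Remark (Linear decoding can also fail).** In the last example, $x$ is still a linear function of $z$. For $d\ge3$, $m=\delta+1$ and large $n$, even this can fail. Choose coordinates $(x_1,y,\ell)$ with $c=e_1$ and $\ell(H(c))=0$. Let $S$ be the set of monomials in $(y,\ell)$ of degree at most four, including $1$, in which the exponent of $\ell$ is not two. Encode by $z_1=x_1+\ell^2$ and the elements of $S$. Then $x_1$ is not an affine function of the code.

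In the drift of each code coordinate, the coefficient of $z_1^{\delta-j}$ is a polynomial in $(y,\ell)$ of degree at most $3+2j$. For $j=0$ it lies in the span of $S$. For $j\ge1$, each of its monomials is a product of $j+1$ elements of $S$. This is immediate for $j=1$, and follows inductively by splitting off $\ell^3$ or a quadratic monomial in $y$. The model therefore has degree at most $\delta+1$.

## B Proof of the Stability Theorem

We use two results of Łojasiewicz (1965). First, if $\mathcal D,\mathcal E\ge0$ are analytic and $\mathcal E$ vanishes wherever $\mathcal D$ does, then on compact sets $\mathcal E\le C\mathcal D^\gamma$ for some $\gamma>0$. Second, every point in the closure of a semianalytic set is the endpoint of an analytic arc that otherwise lies in the set (curve selection).

**Step 1: The problem is finite-dimensional.** Fix $x_0\in\mathcal U$. Choose the times in (6) so small that $r_\theta(x)$ is jointly analytic near $\bar B\times\Theta$, where $\Theta$ is the compact set of parameters bounded by $R$. The model flows are uniformly Lipschitz there. Telescoping (2) shows that an $R$-bounded model satisfies $\sup_B\|r-r_\theta\|\le C\eta$, with $\theta=(r(x_0),\hat f,\hat c)$.

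For $x$ in a smaller ball $B'$ around $x_0$ and small $|t|$, put
$$F_\theta(x,t,u)=r_\theta(\Phi_u^t(x))-\hat\Phi_u^t(r_\theta(x)),\qquad \mathcal D(\theta)=\|F_\theta\|_{L^2}^2.$$
Using a Hilbert Sobolev norm on $B'$ that dominates the supremum norm, put
$$\mathcal E(\theta)=\|D^2r_\theta\|^2+\|Dr_\theta f-\hat f\circ r_\theta\|^2+\|Dr_\theta c-\hat c\|^2.$$
Both functions are analytic, and $\mathcal D(\theta)\le C\eta^2$ for an $R$-bounded model. If $\mathcal D(\theta)=0$, then $r_\theta$ satisfies (7) on $B'$, so $\mathcal E(\theta)=0$ by Theorem 1. The Łojasiewicz inequality yields $\mathcal E(\theta)\le C\eta^{2\gamma}$.

This proves (3) on $B'$, with $Lx+b$ the first-order Taylor polynomial of $r_\theta$. Cover $\mathcal K$ by finitely many such balls with connected union. Affine approximations on overlapping balls differ by $O(\eta^\gamma)$, which proves (3) on $\mathcal K$ for $\eta\le1$. For larger $\eta$ the bound is trivial.

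**Step 2: Infinitesimal gauges have bounded degree.** Let $\xi$ be an analytic field on a ball with $[\xi,c]=0$, and suppose $[\xi,f]$ is polynomial of degree at most $\delta+i$, where $i\ge0$. We claim that $\xi$ is polynomial of degree at most $i+1$.

The polynomial fields $X$ with $[\xi,X]$ polynomial form a Lie algebra containing $f$ and $c$. It contains all constants, so $D\xi$ and $\xi$ are polynomial. If $\deg\xi>i+1$, the leading part of $\xi$ commutes with both $H$ and $c$. It then commutes with all constants, so it is constant, a contradiction.

**Step 3: Failure of the exponent occurs along an arc.** Let $j=m-\delta+1\in\{1,2\}$. Suppose $\mathcal E^j/\eta^2$ is unbounded over $R$-bounded models. Along a subsequence, $\eta\to0$ and $\theta\to\theta_0$. Then $\mathcal D(\theta_0)=0$ and $r_{\theta_0}$ is bi-Lipschitz, so it is an invertible affine map.

Apply curve selection to $\{(\theta,\epsilon):\mathcal D<\epsilon\,\mathcal E^j\}$ at $(\theta_0,0)$. We obtain an analytic arc $\theta(s)$ with $\mathcal E>0$ for $s>0$ and $\mathcal D=o(\mathcal E^j)$. Let $N\ge1$ and $a\ge1$ be the orders of vanishing in $s$ of $F_{\theta(s)}$ and $D^2r_{\theta(s)}$. Then $N$ is finite and $\mathcal D\asymp s^{2N}$. Differentiating $F$ at $t=0$ shows that (7) holds up to $O(s^N)$. Hence $\mathcal E=O(s^{2\min(a,N)})$, and
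$$N>ja.\tag{10}$$

**Step 4: No such arc exists.** Translate $x_0$ to the origin. Apply affine changes of the model coordinates, analytic in $s$, so that $r_{\theta(s)}(0)=0$ and $Dr_{\theta(s)}(0)=I$. These preserve the library, the order $a$, and (7) up to $O(s^N)$. The local inverse can be written as
$$\varphi_s=\mathrm{id}+X_s+\tfrac12s^{2a}D\xi_a\,\xi_a+O(s^{2a+1}),\qquad X_s=\sum_{i=a}^{2a}s^i\xi_i,$$
where $\xi_a\ne0$ vanishes at the origin together with its derivative. For every field $Y$,
$$\varphi_s^*Y=Y+[X_s,Y]+\tfrac12s^{2a}[\xi_a,[\xi_a,Y]]+O(s^{2a+1}).$$
Modulo $s^N$, the field $\varphi_s^*f$ is polynomial of degree at most $m$. The field $\varphi_s^*c$ is constant modulo $s^N$, and equals $c$ by evaluation at the origin.

By (10), the coefficients of $s^a$ give $[\xi_a,c]=0$ and $\deg[\xi_a,f]\le m$. Step 2 yields $\deg\xi_a\le j$. If $j=1$, this forces $\xi_a=0$, a contradiction.

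If $j=2$, then $Q=\xi_a$ is a nonzero homogeneous quadratic field. The coefficients of $s^{2a}$ give
$$[\xi_{2a},c]=0,\qquad \deg\big(2[\xi_{2a},f]+[Q,[Q,f]]\big)\le\delta+1.$$
By Step 2, $\deg\xi_{2a}\le3$. Let $K$ be twice its cubic part. The terms of degree $\delta+2$ give $[Q,[Q,H]]+[K,H]=0$, contradicting (A3). Thus $\mathcal E\le C\eta^{2/j}$, and (3) holds with $\gamma=1/j$.

**Step 5: Larger exponents are impossible.** Let $Q=\ell^2c$, with $\ell\ne0$ and $\ell(c)=0$. Its flow is $\varphi_s=\mathrm{id}+sQ$, and
$$\varphi_s^*f=\sum_{i\ge0}\frac{s^i}{i!}\operatorname{ad}_Q^if$$
is a finite sum whose $i$th term has degree at most $\delta+i$. Take $r=\varphi_s^{-1}$ and $\hat c=c$, and let $\hat f$ consist of the terms with $i\le m-\delta$. For large $R$ and small $s$, these models are $R$-bounded. Grönwall's inequality gives $\eta=O(|s|^{m-\delta+1})$, while the distance from $r$ to the affine maps on $\mathcal K$ is a positive multiple of $|s|$. ∎

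## C Proof of Genericity

We work over $\mathbb C$. Each of (A1) and (A2) fails on an algebraic set of pairs $(H,c)$, because its failure is witnessed by a point of projective space. The conditions are invariant under linear changes of coordinates. So a single pair satisfying both proves that they are generic for every $c\ne0$.

**Step 1: An example satisfies (A1) and (A2).** Take $H_i(x)=x_i\sum_kA_{ik}x_k^{\delta-1}$, where all principal minors of $A$ are nonzero. Let $v$ be an eigenvector with support $J$, and put $w_k=v_k^{\delta-1}$. Then $A_{JJ}w_J=\lambda\mathbf 1$ with $\lambda\ne0$, and we rescale $v$ so that $\lambda=1$. In particular, there are finitely many eigenlines.

The spectrum of $DH(v)$ consists of the spectrum of $I+(\delta-1)A_{JJ}\operatorname{diag}(w_J)$ and the numbers $(Aw)_i$, $i\notin J$. For each $J$, these eigenvalues are distinct and nonzero unless a rational function of $A$ vanishes. That function is not identically zero: choose $A_{JJ}$ triangular, with row sums one and distinct positive diagonal entries, and choose the other rows so that the $(Aw)_i$ are distinct and negative.

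Fix an $A$ that works for all $J$. Then (A1) holds, and we can choose $c$ cyclic for $DH(v)$ on every eigenline. For $G_j=\operatorname{ad}_H^jc$, Euler's identity gives
$$G_{j+1}(v)=\big(j(\delta-1)I-DH(v)\big)G_j(v).$$
So the $G_j$ span at every eigenvector.

Let $Z$ be the algebraic cone on which the $G_j$ fail to span. It is invariant under the flow of $H$, because the time derivatives of the pullback of $G_j$ along that flow are the pullbacks of $G_{j+1},G_{j+2},\dots$. The coordinate hyperplanes are also invariant. If $Z\ne\{0\}$, intersect it with these hyperplanes one at a time. The dimension drops by at most one at each stage and ends at zero, so some intersection is a nonempty finite union of invariant lines. These are eigenlines, a contradiction. This proves (A2).

**Step 2: Condition (A3) reduces to a special quadratic family.** Consider the operators $\mathcal T=\operatorname{ad}_Q^2+\operatorname{ad}_K$, where $(Q,K)\ne0$ are homogeneous of degrees $2,3$ and commute with $c$. Each commutes with $\partial_c$, so $\mathcal TH=0$ implies $\mathcal T\partial_c^{\delta-2}H=0$. The linear map $H\mapsto\partial_c^{\delta-2}H$ is onto the homogeneous quadratic fields.

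The quadratic fields killed by some $\mathcal T$ form an algebraic set, because the pairs $(Q,K)$ modulo $(Q,K)\sim(tQ,t^2K)$ form a projective variety. It suffices to show that this set is proper. Suppose that it contains every homogeneous quadratic field.

Let $E(z)=z$, and call a homogeneous quadratic field $q$ *unital* if $\partial_cq=2E$. These fields form an affine space. Given a unital $q$ and a vector $w$, put $q_\epsilon=q+\epsilon\lambda^2w$, where $\lambda$ is a linear form with $\lambda(c)=1$. An operator killing $q_\epsilon$ also kills $\partial_c^2q_\epsilon=2c+2\epsilon w$. Since it kills $c$, it kills $w$.

Normalize $\|Q\|^2+\|K\|=1$ and pass to a limit as $\epsilon\to0$. The limiting operator kills $q$, $w$ and $E$. But $\mathcal TE=-2K$. So for every unital $q$ and every $w$, there is $Q\ne0$ with
$$[Q,c]=0,\qquad \operatorname{ad}_Q^2w=0,\qquad \operatorname{ad}_Q^2q=0.\tag{11}$$

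**Step 3: For generic $(q,w)$, equation (11) implies $DQ\,Q=0$.** If $d=2$, then $Q=\ell^2v$ with $\ell(c)=0$, and $\operatorname{ad}_Q^2w=2\ell(w)\ell(v)\,Q$. For $w\notin\mathbb Cc$ this forces $\ell(v)=0$, as required.

For $d\ge3$, impose three Zariski-open conditions:

1. $q$ vanishes only at the origin.
2. No proper $q$-invariant subspace contains both $c$ and $w$.
3. $\operatorname{rank}Dq(v)\ge2$ for all $v\ne0$.

In coordinates with $c=(1,\dots,1)$, the first two hold for $q_0=(z_1^2,\dots,z_d^2)$ and any $w$ with distinct entries. Indeed, by polarization an invariant subspace containing $c,w$ contains all coordinatewise powers of $w$, and these span. In coordinates with $c=e_1$, the third holds for $(\sum_iz_i^2,\,2z_1z_2,\dots,2z_1z_d)$. Both fields are unital, so all three conditions hold generically.

Let $\varphi$ be the time-one flow of $Q$ near the origin. By (11),
$$\varphi^*c=c,\qquad\varphi^*w=w+[Q,w],\qquad\varphi^*q=q+[Q,q].$$
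By (4) and the second condition, all constant fields have polynomial pullbacks. Lemma 4 shows that $\varphi$ is polynomial of degree at most two. Its cubic Taylor term $\frac12DQ\,Q$ therefore vanishes.

**Step 4: Reduction modulo two gives a contradiction.** Let generic unital fields tend to $q_0$, and normalize the corresponding $Q$. In the limit we obtain $Q\ne0$ with $DQ\,Q=0$ and $\operatorname{ad}_Q^2q_0=0$.

Use coordinatewise products, so that $q_0(z)=z^2$, and let $\beta(z,y)=DQ(z)y$. Differentiating $\beta(z,Q(z))=0$ gives $(DQ)^2y=-\beta(y,Q)$. The flow of $Q$ is $z+tQ$, so $\frac12\operatorname{ad}_Q^2q_0$ is the coefficient of $t^2$ in $(I+t\,DQ)^{-1}(z+tQ)^2$. Thus
$$\beta(z,Q)=0,\qquad Q^2=2\beta(z,zQ)+\beta(z^2,Q).\tag{12}$$

These equations are homogeneous in the coefficients of $Q$ and defined over the integers. Extend the $2$-adic valuation to $\mathbb C$, and scale $Q$ so that its coefficients are integral and one is a unit. Reduction gives a nonzero solution $Q=\sum_{i\le j}Q_{ij}z_iz_j$ over a field of characteristic two.

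There $Q^2=\beta(z^2,Q)$, and the left side contains only even exponents. For $i<j$, the coefficient of $z_k^2z_iz_j$ gives $\beta(e_k,Q_{ij})=0$. The first equation of (12) becomes
$$\sum_{k,i}z_kz_i^2\,\beta(e_k,Q_{ii})=0,$$
so also $\beta(e_k,Q_{ii})=0$ for all $k,i$. Hence $Q^2=0$ and $Q=0$. This contradiction proves that (A3) is generic. ∎

## D The FitzHugh–Nagumo Threshold

The fields $c=e_1$ and $[c,f]$ span everywhere, so exact encoders are analytic by Step 2 of Appendix A. An injective planar one is locally invertible somewhere. After a linear change of model coordinates, its local inverse has the form (9), with
$$\tau\hat f_2=\frac{z_1+p+a-bq}{q'},\qquad \hat f_1=z_1+p-\tfrac13(z_1+p)^3-q-p'\hat f_2.$$
The coefficient of $z_1$ in $\hat f_2$ shows that $1/q'$ is polynomial. The coefficient of $z_1^2$ in $\hat f_1$ shows that $p$ is polynomial. The second identity then makes $q$ polynomial, so $q$ is affine.

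If $k=\deg p\ge2$, then $\deg\hat f_1=3k\ge6$. Hence $r$ is affine for $m\le5$, first locally and then on $\mathcal U$ by analyticity. The choice $p=z_2^2$, $q=z_2$ gives a non-affine exact model of degree six. ∎
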